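# Looped Transformers as Parallel Computers: The Cost of Reading Every Word

Claude

*Autonomous unpublished manuscript*

## Abstract

A looped transformer can be programmed like a computer, with its input sequence serving as a punchcard. In the construction of Giannou et al., each loop fetches a few operands while the rest of the punchcard waits. We ask how many loops are needed when every word of memory issues a read at once. For $n$ columns of $d$ words each, width $O(d)$ and $n\ge d\log^2 n$, the answer is $\Theta(\log n/\log(n/d))$. At a fixed width, a longer punchcard is therefore rearranged in fewer loops. The upper bound uses one softmax head and $O(d)$ ReLU units per layer. The lower bound is unconditional, applies to multi-layer softmax encoders, and allows the program to be encoded in any way. We also show that, for $n^\delta\le d\le n^{1-\delta}$, a single loop can advance $nd$ independent `SUBLEQ` processors sharing one memory. No constant number of layers can do so when $d=n^{1-o(1)}$.

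## 1 Introduction

Giannou et al. (2023) showed that a transformer of constant depth, placed in a loop, can execute programs stored in its input. Their basic operation is `read`, in which an attention head follows a pointer and copies one column to a scratchpad. From it they build a computer for the instruction `SUBLEQ`, and a second computer, `FLEQ`, whose operands are $d\times d$ matrices.

These computers use little of the hardware that runs them. A punchcard with $n$ columns of $d$ words holds $nd$ words, and every loop processes all of them in order to follow a constant number of pointers. It is easy to let each *column* follow its own pointer. It is less clear whether each *word* can, because a head gives a column only one attention distribution, which its $d$ words must share.

The scratchpad raises a related question. Most `FLEQ` matrix operations use $O(d)$ columns, but the one that rearranges individual entries, transposition, is given $d^2$. Is there a reason why moving entries should need a punchcard much longer than it is wide?

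Both questions concern the instruction

$$\texttt{GATHER}(\pi):\qquad \texttt{mem}[p]\leftarrow\texttt{mem}[\pi(p)]\quad\text{for all addresses } p \text{ simultaneously},$$

where $\pi$ is an arbitrary map on the $nd$ addresses.

**Our Contributions.** We determine the cost of this instruction.

**Theorem 1 (Informal).** *Consider looped transformers with a constant number of layers and heads, width $O(d)$, $O(d)$ ReLU units per layer and polynomially bounded weights. If $n\ge d\log^2n$, then*

$$\Theta\!\left(\frac{\log n}{\log(n/d)}\right)$$

*loops are necessary and sufficient to execute `GATHER` on $n$ columns of $d$ words.*

| Task | Shape of the punchcard | Loops | Formal statement |
|---|---|---|---|
| `GATHER` | $n\ge d\log^2 n$ | $\Theta(\log n/\log(n/d))$ | Corollary 1 |
| `GATHER` | $d\le n<d\log^2 n$ | $\Omega(\log n/\log\log n)$ and $O(\log n)$ | Corollary 1 |
| One step of $nd$ `SUBLEQ` cores | $n^\delta\le d\le n^{1-\delta}$ | $1$ | Theorem 4 |
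| One step of $nd$ `SUBLEQ` cores | $d=n^{1-o(1)}$ | $\omega(1)$ | Corollary 2 |

The ratio $n/d$ appears because a head computes $n^2$ scores for $nd$ words. Our construction spends the $n/d$ scores per word on a switch with about that many positions. Our lower bound shows that a layer can act on only about $\log(n/d)$ bits of the program per word, while an address has $\Theta(\log n)$ bits.

## 2 Prior Work

The `SUBLEQ` transformer has been adapted to looped ReLU networks (Liang et al., 2024) and extended to a larger instruction set (Turkcan, 2026). Brösamle (2026) relates an exact-match attention decoder to the word RAM. These machines are sequential.

The closest upper bounds are simulations of massively parallel computation. Sanford, Hsu and Telgarsky (2024) simulate machines with local memory $s$ at width about $s^4$, and Sanford et al. (2024) reduce this to $s^{1+\epsilon}$ when $s$ is polynomial in the input size. Both allow the feed-forward layers to compute *arbitrary functions*. Back de Luca et al. (2024) use Beneš networks to obtain a simulation with input-independent attention, $2s$ heads and logarithmic depth. They rely on universal approximation for the local steps. We use width $O(d)$ and charge for every ReLU, as Giannou et al. do. This changes the problem: rearranging words inside the columns, which is free in those models, is what determines the answer.

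Known depth lower bounds include bounds for one layer (Peng et al., 2024), for decoders (Chen et al., 2024), and for encoders under conjectures (Sanford, Hsu and Telgarsky, 2024). Our proof counts sign patterns, following Warren (1968), Goldberg and Jerrum (1995) and Bartlett et al. (2019). Rajaraman et al. (2026) apply this method to a single attention layer, and Su and Liu (2026) and Gu et al. (2026) count linear regions of transformers. The principle that a low-complexity image of $\mathbb R^p$ cannot fill a fine grid of higher dimension goes back to Vitushkin. To reach a tight bound, we combine it with a per-layer count that depends on the ratio of length to width.

The constructions borrow several ideas. Linearizing the softmax against a large constant score is from Giannou et al. Using fixed tokens as hidden units appears in Sukhbaatar et al. (2019) and Petrov et al. (2024). Quadratic scores for addressing and Gaussian partitions of unity are standard. The routing networks are those of Beneš (1965) and Thompson (1978), and resolving concurrent memory access by sorting is classical (Nassimi and Sahni, 1981).

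## 3 Preliminaries

We write $[t]=\{0,\dots,t-1\}$. Logarithms are in base 2, and $\|\cdot\|$ is the largest absolute entry.

**The transformer architecture.** We use the model of Giannou et al. A layer of width $r$, with $H$ heads and $m$ hidden units, computes

$$\mathrm{Attn}(\mathbf X)=\mathbf X+\sum_{h=1}^H\mathbf V^h\mathbf X\,\sigma_{\rm S}\big((\mathbf K^h\mathbf X)^\top\mathbf Q^h\mathbf X\big),$$

$$f(\mathbf X)=\mathrm{Attn}(\mathbf X)+\mathbf W_2\,\mathsf{ReLU}\big(\mathbf W_1\mathrm{Attn}(\mathbf X)+\mathbf b_1\mathbf 1^\top\big)+\mathbf b_2\mathbf 1^\top .$$

Here $\sigma_{\rm S}$ is the column-wise softmax, $\mathbf K^h,\mathbf Q^h,\mathbf V^h$ are $r\times r$, and $\mathbf W_1$ is $m\times r$. Arithmetic is exact. A looped transformer applies a fixed stack of layers repeatedly.

**Input sequence format.** Let $2\le d\le n$ be powers of two, with $n$ sufficiently large, and put

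$$k=n/d,\qquad N=nd.$$

Columns are indexed by $(u,c)\in[k]\times[d]$, and $x[u,c,a]$ is word $a\in[d]$ of column $(u,c)$. Our constructions add $O(d)$ rows for the program, for temporary values and for fixed positional encodings. They also add one extra column, the *sink*, marked by an indicator row.

**Programs.** For the lower bound we want a permissive notion of programming.

**Definition 1.** Let $\Pi$ be a set of maps $[N]\to[N]$. A transformer *executes* $\Pi$ if there are matrices $\mathbf P_\pi$ for $\pi\in\Pi$, matrices $\mathbf E_x$ for $x\in[N]^N$, and affine functionals $\psi_{p,v}$ for $p,v\in[N]$, such that the output $\mathbf Y$ on input $\mathbf P_\pi+\mathbf E_x$ always satisfies

$$\psi_{p,\,x[\pi(p)]}(\mathbf Y)\ \ge\ \psi_{p,v}(\mathbf Y)+1\qquad\text{for all } v\ne x[\pi(p)].$$

It does so *with bound* $B\ge2$ if all weights, all entries of $\mathbf P_\pi$ and $\mathbf E_x$, and all coefficients of the $\psi_{p,v}$ are at most $B$ in absolute value.

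The encodings $\pi\mapsto\mathbf P_\pi$ and $x\mapsto\mathbf E_x$ are arbitrary. If an output entry $Y_p$ is within $1/4$ of the correct word, then $\psi_{p,v}=4vY_p-2v^2$ satisfies the definition. If words are output digit by digit, we sum this expression over the digits.

**Blocks.** A *block* is a transformer with $O(1)$ layers, one head, width and hidden size $O(d)$, and weights bounded by $n^{O(1)}$. Its inputs are assumed to be bounded by a fixed polynomial in $n$.

A block *computes* a quantity if, for any chosen constant $A$, it can be built with error at most $\epsilon=n^{-A}$. We use an integer $M=\Theta(\log n)$ with a sufficiently large implied constant. That constant and the exponent in the weight bound depend on $A$ and on the input bound.

A feed-forward layer can apply any affine map to a column exactly, since $z=\mathsf{ReLU}(z)-\mathsf{ReLU}(-z)$. It can also *gate* an entry $|z|\le C$ by a bit $g$:

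$$gz=\mathsf{ReLU}(z-C(1-g))-\mathsf{ReLU}(-z-C(1-g)).$$

We use these operations without comment to clear temporary rows and to reset the sink after each step.

## 4 Building Transformer Blocks towards Parallel Memory Access

### 4.1 Sending data through the scores

The value vector of a column is the same for every column that reads it. Its scores can differ from reader to reader, so we use the scores to carry data.

**Lemma 1 (`weighted sum`).** *Suppose that each non-sink column $i$ holds vectors $\kappa_i,\kappa_i',q_i,q_i',v_i$ of dimension $O(d)$. Put $s_{ij}=\langle\kappa_i,q_j\rangle$ and $t_{ij}=\langle\kappa'_i,q'_j\rangle$, and assume $s_{ij}\le1$. Then a block computes, in every non-sink column $j$,*

$$\sum_i e^{s_{ij}}\,t_{ij}\,v_i .$$

*Proof.* Let $G\ge1$ be a polynomial bound on all $|t_{ij}|$ and $\|v_i\|$. For $0\le\eta\le1/G$, put

$$F_\eta=\sum_ie^{s_{ij}+\eta t_{ij}}v_i.$$

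Give column $i$ the score $s_{ij}+\eta t_{ij}$ and the value $Zv_i$. Give the sink the score $\ln Z$ and the value $0$. The head returns

$$F_\eta\cdot\frac{Z}{Z+\sum_ie^{s_{ij}+\eta t_{ij}}}.$$

Each exponential is less than $8$, so this is within $64n^2G/Z$ of $F_\eta$.

Run the head once with $\eta>0$ and once with $\eta=0$, and take the difference quotient. Since $|e^z-1-z|\le z^2$ for $|z|\le1$, the total error is at most

$$3n\eta G^3+\frac{128n^2G}{\eta Z}.$$

Choose $\eta=\epsilon/(6nG^3)$ and $Z=256n^2G/(\eta\epsilon)$. ∎

### 4.2 Following $nd$ pointers with one head

**Lemma 2 (`transposing read`).** *Suppose that each word is accompanied by a pointer $p[u,c,a]\in[k]$ and by its square. Then a block computes*

$$y[u,c,a]=x\big[\,p[u,c,a],\,a,\,c\,\big]\qquad\text{for all }u,c,a.$$

*Proof.* Let $i=(u',a)$ be a key column and $j=(u,c)$ a query column. Write $p\in[k]^d$ for the pointers in column $j$, and $p^2$ for their entrywise squares. Set

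$$\kappa_i=-M\,(\mathbf e_a,\,-2u'\mathbf e_a,\,u'^2),\qquad q_j=(p^2,\,p,\,1).$$

Then $s_{ij}=-M(p[u,c,a]-u')^2$.

Let $\kappa'_i$ be the memory content of column $i$, and let $q'_j=\mathbf e_c$. Then $t_{ij}=x[u',a,c]$. Finally, let $v_i=\mathbf e_a$. The vectors $\kappa_i,q'_j,v_i$ are positional encodings.

Coordinate $a$ of the sum in Lemma 1 is

$$\sum_{u'\in[k]}e^{-M(p[u,c,a]-u')^2}\,x[u',a,c].$$

The term $u'=p[u,c,a]$ is the required word. The other terms total at most $ke^{-M}\|x\|$. ∎

Taking $p[u,c,a]=u$ transposes each of the $k$ square matrices in place. We call this a *transposition*.

### 4.3 Using the columns as a shared table

Lemma 2 does not let a word choose its source row. For that, we let the positional encodings hold a table that every column consults.

A *rule* acts on a vector $z$ of dimension $O(d)$ and has the form

$$\texttt{if } z_a=\alpha\ \ [\texttt{and } z_{a'}=\alpha']\ \ \texttt{then add } \varphi(z) \texttt{ to } y_t .$$

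Here $\alpha,\alpha'$ are integers and $\varphi$ is affine, all with polynomially bounded size. The output $y$ has dimension $O(d)$ and starts at zero.

**Lemma 3 (`rules`).** *Fix a list of $R$ rules, each with at most $e\in\{1,2\}$ conditions, such that $RM^e\le n$. Suppose that every tested entry is within $1/4$ of an integer, and interpret each condition as a test of that integer. Then a block computes the result of applying the whole list in every column.*

*Proof.* **Step 1 - Square the tested entries.** There are at most $eR\le n$ tested rows. Assign a column $i$ to each tested row $a$, with $\kappa_i=\eta\mathbf e_a$ and $\kappa_i'=v_i=\mathbf e_a$. Unassigned columns have zero keys and values. Every column uses its own $z$ for both queries.

Lemma 1 returns $z_ae^{\eta z_a}$, and

$$(z_ae^{\eta z_a}-z_a)/\eta=z_a^2+O(\eta|z_a|^3).$$

With $\eta$ and the error of Lemma 1 polynomially small, we obtain all the squares to any inverse-polynomial accuracy $\epsilon'$.

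**Step 2 - Write a condition as a sum of exponentials.** Define

$$\chi(z)=\frac1{\sqrt{\pi M}}\sum_{\xi\in\frac1M\mathbb Z\,\cap\,[-\frac12,\frac12)}e^{-M(z-\xi)^2}.$$

This sum has $M$ terms. By Appendix A.1, it is $1+O(e^{-M/16})$ for $|z|\le1/4$ and $O(e^{-M/16})$ for $|z|\ge3/4$. Hence $\chi(z_a-\alpha)$ approximates the indicator of a condition. The product of two such functions approximates the indicator of a pair of conditions.

**Step 3 - Store one term per column.** After expansion, the indicator of a rule is a sum of at most $M^e$ terms. Each term is a constant in $(0,1]$ times $\exp(s)$, where $s\le0$ is affine in the entries and their squares.

Assign a column $i$ to each term. Let $\kappa_i$ hold the coefficients of $s$, let $\kappa'_i$ hold those of $\varphi$, and let $v_i$ be the constant times $\mathbf e_t$. The queries consist of $z$, the squares and the constant $1$. Using the approximate squares changes each score by at most $2M\epsilon'\le1$, so Lemma 1 applies.

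If $G$ bounds $|\varphi(z)|$, the error beyond that of Lemma 1 is $O\big(nG(M\epsilon'+\exp(-M/16))\big)$. This can be made smaller than any inverse polynomial. ∎

The table occupies only $O(d)$ rows. Each column stores one term of it and also queries all of it, so no columns are added.

## 5 Emulating the `GATHER` Instruction

**Theorem 2.** *Fix $A>0$. There is a block with the following property. For every $\pi:[N]\to[N]$ there is a program such that, for every real memory content with $\|x\|\le n^A$, the memory after $T$ or more loops is within $n^{-A}$ of $(x[\pi(p)])_p$. Here*

$$T=O(\log n/\log k)\ \text{ if } k\ge\log^2n,\qquad T=O(\log n)\ \text{ otherwise}.$$

*The program consists of $O(1)$ numbers of $O(\log n)$ bits per word.*

Suppose that the address set is a product $S_1\times\dots\times S_D$. A *move along coordinate $j$* is a gather whose map changes only coordinate $j$ of each address. The following classical fact is proved in Appendix A.2.

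**Lemma 4 (`routing`).** *Every gather on $S_1\times\dots\times S_D$ is a sequence of $5D-2$ moves, along the coordinates*

$$1,\dots,D,\dots,1;\qquad 1,\dots,D;\qquad 1,\dots,D,\dots,1.$$

*Proof of Theorem 2.*

**Step 1 - Reduce to gathers inside columns.** Apply Lemma 4 to the addresses $(u,c,a)$, which gives 13 moves.

- A move along $a$ is a gather inside each column.
- A move along $c$ is a transposition, a move along $a$, and another transposition.
- A move along $u$ has the form $y[u,c,a]=x[p[u,c,a],c,a]$. It is a transposition followed by the transposing read with pointers $p$.

The program stores these $O(1)$ pointer arrays and their squares. At most 13 gathers inside columns remain.

**Step 2 - Reduce to switches.** If $k\ge\log^2n$, let $b$ be the largest power of two not exceeding $\min\{d,k/(2M)\}$. Otherwise let $b=2$. Split the $\log d$ bits of the row index $a$ into

$$D=\lceil\log d/\log b\rceil$$

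digits of $\log b$ bits, the last of which may be shorter. In the first case $b\ge\min\{d,k^{1/3}\}$ for large $n$, so $D\le3\log n/\log k$. In the second case $D=\log d$.

A *switch* is the operation

$$y[u,c,a]=x\big[u,\,c,\ b\lfloor a/b\rfloor+\gamma[u,c,a]\big],$$

in which every word has its own setting $\gamma[u,c,a]\in[b]$. A *rotation* shifts the bits of the row index cyclically by $\log b$ places, in either direction. It is a fixed permutation of the rows, so a feed-forward layer performs it exactly.

After $j-1$ rotations, digit $j$ lies in the lowest $\log b$ bits, and a move along it is a switch. By Lemma 4, a gather inside columns therefore takes at most $5D$ switches and $O(D)$ rotations. The whole instruction takes $T=O(D)$ operations, of which $S\le65D$ are switches. The order of the operations does not depend on $\pi$.

**Step 3 - Store the settings.** Let $\gamma_0,\dots,\gamma_{S-1}$ be the successive settings at one memory position. The program stores there the single *control number*

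$$\theta=\sum_{t=0}^{S-1}\gamma_t\,(8b)^{-t}.$$

It has $O(S\log b)=O(\log n)$ bits and satisfies $0\le\theta-\gamma_0\le1/8$. Control numbers stay in place when the memory moves.

**Step 4 - Execute a switch.** Suppose first that $k\ge\log^2 n$. For every $a\in[d]$ and $\alpha\in[b]$, use the two rules

$$\texttt{if }\theta_a=\alpha\texttt{ then add }x_{b\lfloor a/b\rfloor+\alpha}\texttt{ to }y_a,\qquad
\texttt{if }\theta_a=\alpha\texttt{ then add }\alpha\texttt{ to }\hat\gamma_a .$$

There are $2db$ rules with one condition each, and $2dbM\le n$. Lemma 3 therefore applies.

If $k<\log^2n$, then $b=2$, and the setting is exactly

$$\hat\gamma=\mathsf{ReLU}(2\theta-\tfrac12)-\mathsf{ReLU}(2\theta-\tfrac32).$$

Gating then selects the required word.

In both cases, replace $x$ by $y$ and $\theta$ by $8b(\theta-\hat\gamma)$. This brings the next setting to the front.

**Step 5 - Close the loop.** One row holds an exact counter, updated by $t\mapsto\min\{t+1,T\}$. There are $O(1)$ kinds of operation, including doing nothing at $t=T$. The indicator that a given kind is due at time $t$ can be interpolated exactly by $O(T)=O(d)$ ReLUs. Each loop computes all the candidate results and keeps the right one by gating.

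**Step 6 - Bound the error.** Each operation adds at most $\epsilon$ to the error of the memory, provided that every control number is within $1/4$ of its current setting. A switch turns a control error $\Delta$ into at most $8b(\Delta+\epsilon)$. Since $8b\le b^4$ and $b^D\le bd\le n^2$, the control error never exceeds

$$2(8b)^S\epsilon\le2\,(b^D)^{260}\epsilon\le2n^{520}\epsilon .$$

This bound does not involve $M$. We may therefore first choose an inverse polynomial $\epsilon\le\min\{n^{-520}/16,\ n^{-A}/T\}$, and then choose $M$. The control error stays at most $1/8$, so the proviso holds by induction. The final memory error is at most $T\epsilon\le n^{-A}$. ∎

## 6 A Matching Lower Bound

Counting the bits on the punchcard cannot give a lower bound, since there is room for a description of $\pi$. The obstruction is the rate at which the layers can use that description.

In Theorem 3 and Lemma 5, $n$ is the number of columns of an arbitrary transformer. Its layers need not share weights.

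**Theorem 3.** *Consider a transformer with $L\ge1$ layers, $n$ columns, width $r$, $H\le r$ heads and $m\ge1$ hidden units, where $nr\ge N\ge2$. Suppose that it executes $\Pi$ with bound $B$, and that $|\Pi|\ge N^{nr/\rho}$ for some $\rho\ge1$. Put*

$$\lambda=2+\frac{nH+m}{r}.$$

*Then, for an absolute constant $c>0$,*

$$L\ \ge\ \frac{c\,\log N}{\rho^2\,\log\big(\lambda+\log(BN)\big)} .$$

We use the following form of Warren's theorem (Warren, 1968; Goldberg and Jerrum, 1995).

**Sign-pattern bound.** *If $s\ge p$, then $s$ real polynomials of degree at most $\Delta\ge1$ in $p$ variables take at most $(8e\Delta s/p)^p$ sign vectors in $\{-,0,+\}^s$.*

### 6.1 A layer has few polynomial pieces

**Lemma 5.** *Let $U\ge\log(2n)$ be an integer. Each softmax vector in a layer $f$ can be replaced by a vector within $\ell_1$-distance $5n2^{-U}$ of it, so that the resulting map $\tilde f$ has the following property. The space $\mathbb R^{r\times n}$ is partitioned into $(\lambda U)^{O(nr)}$ parts, and on each part $\tilde f$ is a polynomial of degree at most $13U^2$.*

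*Proof.* **Step 1 - Replace the exponentials.** Given scores $s_1,\dots,s_n$, let $i^*$ be the first maximizer and put $t_i=s_i-s_{i^*}\le0$. Then $Z=\sum_ie^{t_i}$ lies in $[1,n]$.

Let $P$ be the Taylor polynomial of $\exp$ of degree $6U-1$. On $[-U,0]$ its error is at most $U^{6U}/(6U)!\le2^{-U}$. Put $w_i=P(t_i)$ if $t_i\ge-U$, and $w_i=0$ otherwise. In both cases $|w_i-e^{t_i}|\le2^{-U}$.

**Step 2 - Replace the division.** The sum $\tilde Z=\sum_iw_i$ lies in $[1/2,2n]$. Choose the integer $g$ with $2^{g-1}<\tilde Z\le2^g$, and put

$$I=2^{-g}\sum_{l=0}^{U-1}(1-2^{-g}\tilde Z)^l .$$

Then $0\le I\le2$ and $|I\tilde Z-1|\le2^{-U}$. The replacement vector is $(Iw_i)_i$. Its $\ell_1$-error is at most

$$In2^{-U}+|IZ-1|\le5n2^{-U}.$$

**Step 3 - Count the parts.** A part is specified by the index $i^*$, the outcomes of the tests $t_i\ge-U$ and the integer $g$, for every head and column, together with the signs of the $nm$ ReLU inputs. Scores are quadratic in $\mathbf X$. On each part, the ReLU inputs and the output therefore have degree at most $12U+12U(U-1)+1\le13U^2$.

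There are at most $(4n^2)^{nH}$ choices of all the $i^*$ and $g$. For $1\le H\le r$ we have

$$n^H\le\lambda^H(r/H)^H\le(2\lambda)^r,$$

so this number is at most $(16\lambda^2)^{nr}$. For $H=0$ it is $1$.

Once the $i^*$ are fixed, the tests $t_i\ge-U$ are sign conditions on $n^2H\le\lambda nr$ quadratics in $nr$ variables. They have at most $(16e\lambda)^{nr}$ outcomes.

Once these outcomes and the $g$ are also fixed, the ReLU inputs are $nm\le\lambda nr$ polynomials of degree at most $13U^2$. They have at most $(104eU^2\lambda)^{nr}$ sign vectors. Multiplying the three bounds proves the lemma. ∎

### 6.2 A few test memories identify the program

The number of tests must be chosen with care. A single test with $N$ distinct values would require too many comparisons at the output. Using $\log N$ binary tests would apply Lemma 5 too many times. We use $O(\rho)$ tests over an intermediate alphabet.

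*Proof of Theorem 3.* We may assume $L,\rho\le\log N$, since otherwise the claim is immediate. From $|\Pi|\le N^N$ we get $nr\le\rho N\le N^2$. Also $m\le\lambda r$.

**Step 1 - Pass to the piecewise polynomial network.** Replace every layer as in Lemma 5. By Appendix B, we can choose

$$U=O\big(L^2\log(2Bnrm)\big)=O\big(\log^2N\cdot\log(\lambda BN)\big)$$

so that, on all inputs $\mathbf P_\pi+\mathbf E_x$, each $\psi_{p,v}$ changes by less than $1/2$. The correct value $v$ remains the strict maximizer.

**Step 2 - Choose the tests.** Put $\tau=\lceil4\rho\rceil$ and $J=\lceil N^{1/\tau}\rceil$. For $t\in[\tau]$, let $x^t[p]$ be digit $t$ of the address $p$ in base $J$. The correct outputs on $x^0,\dots,x^{\tau-1}$ are the digits of the addresses $\pi(p)$.

Hence $\pi$ is determined by the signs of $\psi_{p,v}-\psi_{p,v'}$, for $p\in[N]$ and $v,v'\in[J]$, on these $\tau$ runs. There are at most $\tau J^2nr$ such signs.

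**Step 3 - Count programs.** Regard the program $\mathbf P$ as a point of $\mathbb R^{nr}$. Record the part that contains the input of each layer in each test. By Lemma 5, there are $(\lambda U)^{O(nr\tau L)}$ possible records.

For a fixed record, the differences in Step 2 are polynomials in $\mathbf P$ of degree at most $(13U^2)^L$. The sign-pattern bound gives

$$N^{nr/\rho}\le|\Pi|\le(\lambda U)^{O(nr\tau L)}\,\big(8e\,(13U^2)^L\,\tau J^2\big)^{nr}.$$

Take $nr$-th roots and use $J^2\le4N^{1/(2\rho)}$. This yields

$$N^{1/(2\rho)}\le(\lambda U)^{O(\rho L)}.$$

Since $\log(\lambda U)=O(\log(\lambda+\log(BN)))$, the theorem follows. ∎

### 6.3 Consequences

We return to a memory of $n$ columns with $d$ words each. Call a transformer *in-place* if it has $\Theta(n)$ columns, width and hidden size $O(d)$, $O(1)$ heads and bound $n^{O(1)}$.

**Corollary 1.** *Consider in-place looped transformers with $O(1)$ layers. The least number of loops in which one can execute all gathers is $\Theta(\log n/\log k)$ if $k\ge\log^2n$. For $1\le k<\log^2n$, it is $\Omega(\log n/\log\log n)$ and $O(\log n)$. The same holds if only permutations are required.*

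*Proof.* Theorem 2 gives the upper bounds. For the lower bounds, unroll the loop. Pad with zero rows so that $r=\Theta(d)$ and the size hypotheses of Theorem 3 hold. Then $\lambda=O(k)$. Since $N!\ge N^{N/2}$, we may take $\rho=O(1)$. Thus

$$L=\Omega\big(\log n/\log(k+\log n)\big).\qquad∎$$

When $k\ge\log^2n$, the lower bound remains valid with $\min\{r,k^{O(1)}\}$ heads, $k^{O(1)}d$ hidden units and weights as large as $2^{k^{O(1)}}$.

**Does any instruction need a long scratchpad?** Yes. Consider a `FLEQ` function that applies a programmable permutation to the entries of a $d\times d$ matrix. In place, it needs $\Omega(\log d/\log\log d)$ layers. With $d^{1+\delta}$ columns, for any fixed $\delta>0$, it needs $O(1)$ layers. Transposition itself needs only $O(d)$ columns, by Lemma 2.

**Does attention help when columns have nothing to exchange?** Consider the $d^N$ gathers that stay inside each column. For $n=d^{O(1)}$, this family still has $\rho=O(1)$. Without attention, that is with $H=0$, it needs $\Omega(\log d/\log\log d)$ layers in place. With one head and $n=d$, the same bound holds. With one head and $n=d^{1+\delta}$, a constant number of layers suffices. So $d^{1+\delta}$ independent instances can be solved in place in fewer layers than $d$ instances.

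## 7 Emulating a Many-core `SUBLEQ` Computer

In Theorem 2, the map $\pi$ is compiled in advance. We now allow addresses to be determined at run time.

The *many-core machine* has $N$ memory words of $\Theta(\log n)$ bits, in two's complement with wrap-around. It has $N$ instructions and $N$ cores, each with its own program counter. In one step, every core fetches its instruction $(a_1,a_2,a_3)$ and computes $\texttt{mem}[a_2]-\texttt{mem}[a_1]$ from the old memory. It writes the result to $a_2$. It then jumps to $a_3$ if the result is at most zero, and otherwise advances by one modulo $N$. If several cores write to the same address, the lowest-numbered one wins.

**Theorem 4.** *Fix $\delta>0$ and let $n^\delta\le d\le n^{1-\delta}$. There is a block on $n+1$ columns such that each loop performs one step of the many-core machine. Every number is stored as $O(1)$ digits, and each stored digit remains within $1/4$ of its true value for any number of loops.*

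*Proof.* Let $b$ be the largest power of two not exceeding $n^{\delta/4}$. Words and addresses have $O(1)$ digits in base $b$, and we store each digit in its own entry.

A *record* consists of $O(1)$ digits. Each column has $2d$ slots for records, divided into *groups* of $b$ slots. Since $k\ge b^4$, Lemma 3 can apply any list of $O(db^3)$ rules with two conditions each, for large $n$. We use $O(1)$ such lists, so their tables fit in $O(d)$ rows.

**Step 1 - Arithmetic and fixed rearrangements.** Applying a function of two digits in every slot takes $O(db^2)$ rules. Schoolbook subtraction, addition, comparison and selection need $O(1)$ such applications.

Any fixed gather of the slots is a block, by unrolling Theorem 2 with $2d$ in place of $d$. Here $T=O(1)$. Its program is copied from fixed rows at each use.

**Step 2 - Sort within groups.** We first sort stably by a single digit $z$. For slots $i,j$ in the same group and digits $\alpha,\alpha'$ with $(\alpha',j)<(\alpha,i)$ lexicographically, use the rule

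$$\texttt{if } z_i=\alpha \texttt{ and } z_j=\alpha' \texttt{ then add } 1 \texttt{ to } \mathrm{rank}_i .$$

These $O(db^3)$ rules compute all the ranks. A second list moves each digit field $z'$: if $\mathrm{rank}_i=t$ and $z'_i=\alpha$, it adds $\alpha$ to slot $t$ of the group. Repeating this for the $O(1)$ digits of a key, least significant first, sorts each group by that key.

**Step 3 - Sort all records.** We use columnsort (Leighton, 1985). Let $R$ be even, with $S\mid R$ and $R\ge2(S-1)^2$. Then $RS$ items can be sorted in four rounds, with fixed permutations between the rounds. Each round sorts disjoint fixed sets of $R$ or $R/2$ positions.

For large powers of two, this extends the size we can sort from $R$ to at least $R^{4/3}$, at four times the cost. Starting from $R=b$, it follows that $2N$ records are sorted in $O(1)$ rounds. In each round, the sets to be sorted have power-of-two sizes at most $b$.

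Such sets can be packed exactly into groups by a fixed gather. Tag each record with the number of its set within the group, and use the tag as the leading key digit. Step 2 then performs the round.

**Step 4 - Broadcast.** Suppose that some slots are marked, including the first. We give each slot the value in the last marked slot at or before it.

Within a group, set the values of unmarked slots to zero. Use rules to compute the number $\nu_i$ of marks at or before slot $i$. For each digit field $z$ and each $1\le t\le b$, apply the following two lists in turn:

$$\texttt{if } \nu_j=t \texttt{ and } z_j=\alpha \texttt{ then add } \alpha \texttt{ to } \mathrm{tmp}_t,$$

$$\texttt{if } \nu_i=t \texttt{ and } \mathrm{tmp}_t=\alpha \texttt{ then add } \alpha \texttt{ to } y_i .$$

This serves every slot with $\nu_i>0$.

Next, gather the last slot of each group into an array that is $b$ times shorter, marking it if its group contains a mark. Solve the problem recursively on that array. A slot with $\nu_i=0$ takes the result for the preceding group. The recursion has depth $O(\log N/\log b)=O(1)$.

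**Step 5 - Read.** Form a record (address, $0$, value) for each cell, and a record (address, $1$, core number) for each request. Sort by the first two fields. Mark the cell records and broadcast their values, so that each request receives its word. Sort again to bring the requests to the front, in order of core number.

**Step 6 - Write.** Form a record (address, core number, new value) for each core, and a record (address, $N$, old value) for each cell. Sort by the first two fields. The first record with a given address now holds the new content of that address. Identify these records by comparing each address with its predecessor, and sort them to the front in order of address.

**Step 7 - Execute the instruction.** Use Step 5 on the instruction array, and then twice on the memory. Subtract, write using Step 6, and update the program counters using Step 1. In total this takes $O(1)$ blocks.

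**Step 8 - Error correction.** Every rule in Steps 1–4 adds an integer constant. The outputs of a list are therefore within $\epsilon$ of their true values whenever the inputs are within $1/4$. After each fixed gather, we apply the identity function to every digit using Step 1. No stored digit then has error above $2\epsilon$, however many loops have run. ∎

**Corollary 2.** *Suppose that $d=n^{1-o(1)}$ and that words have at least $\log N$ bits. Consider an in-place transformer whose input is an encoding of the instructions and counters plus an encoding of the memory, and whose output words are read as in Definition 1. If it performs one step of the many-core machine, then it has $\omega(1)$ layers.*

*Proof.* Put $x$ in the first half of the memory and zeros in the second half. Let core $p<N/2$ execute $(\pi(p),\,N/2+p,\,0)$, and let the other cores execute the same instruction as core $0$. After one step, cell $N/2+p$ contains $-x[\pi(p)]$. The transformer therefore executes all gathers on $N/2$ words. As in Corollary 1, Theorem 3 gives $L=\Omega(\log n/\log(k+\log n))=\omega(1)$. ∎

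## 8 Conclusion and Open Problems

For $n\ge d\log^2 n$, the time a looped transformer needs to read all of its memory is determined by the shape of its punchcard. When the length is polynomially larger than the width, one head can serve a separate pointer for every word in a constant number of loops. When the two are nearly equal, no encoding of the program achieves this.

Three questions remain. For $n<d\log^2n$, our bounds differ by a factor of $\log\log n$. For addresses computed at run time, we locate the threshold for constant depth when $d$ is polynomial in $n$, but we do not obtain the full trade-off. Finally, our weights are polynomials in $n$ of large degree, and we do not know whether the same loop counts are possible with weights of constant size.

## A Omitted Proofs

### A.1 The function $\chi$

By Poisson summation, the sum over the whole grid is

$$\frac1{\sqrt{\pi M}}\sum_{\xi\in\frac1M\mathbb Z}e^{-M(z-\xi)^2}=1+2\sum_{j\ge1}e^{-\pi^2Mj^2}\cos(2\pi jMz)=1+O(e^{-M}).$$

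The grid points at distance at least $1/4$ from $z$ contribute at most

$$2\sum_{l\ge0}e^{-M(1/4+l/M)^2}\le2e^{-M/16}\sum_{l\ge0}e^{-l/2}\le6e^{-M/16}.$$

If $|z|\le1/4$, every point omitted from $\chi$ is of this kind. If $|z|\ge3/4$, every point included in $\chi$ is of this kind. ∎

### A.2 Proof of Lemma 4

**Permutations.** We show by induction on $D$ that a permutation is a sequence of moves along $1,\dots,D,\dots,1$. The case $D=1$ is trivial.

Let $S'=S_2\times\dots\times S_D$. Form a bipartite multigraph on two copies of $S'$. For each word, draw an edge from the $S'$-part of its origin to the $S'$-part of its destination. The graph is $|S_1|$-regular, so by König's theorem it has a proper edge colouring with colour set $S_1$.

One move along coordinate 1 sets the first coordinate of each word to its colour. Each colour class must then undergo a permutation of $S'$, and these are performed simultaneously by induction. A last move along coordinate 1 delivers the words.

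**Monotone maps.** Number the addresses lexicographically, with coordinate 1 most significant. Suppose that $\mu(p+1)-\mu(p)\in\{0,1\}$ for all $p$. Let $h_j(p)$ take its first $j$ coordinates from $p$ and the others from $\mu(p)$. Thus $h_0(p)=\mu(p)$ and $h_D(p)=p$.

Suppose that $h_j(p)=h_j(p')$, and put $Q=|S_{j+1}|\cdots|S_D|$. Then

$$|\mu(p)-\mu(p')|\le|p-p'|<Q\qquad\text{and}\qquad\mu(p)\equiv\mu(p')\pmod Q.$$

Hence $\mu(p)=\mu(p')$, and so $h_{j-1}(p)=h_{j-1}(p')$. The instruction "position $h_j(p)$ reads position $h_{j-1}(p)$" is therefore consistent. With all other positions reading themselves, it is a move along coordinate $j$. The moves for $j=1,\dots,D$ perform the gather $\mu$.

**General maps.** Order the requests so that those with the same source are consecutive. Move the requested sources to the first addresses, in the same order. This factors $\pi=\sigma\circ\mu\circ\sigma'$, where $\sigma,\sigma'$ are permutations and $\mu$ is as above. The total number of moves is $(2D-1)+D+(2D-1)=5D-2$. ∎

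## B Error Analysis for the Lower Bound

Let $W=(2Bnrm)^{C}$, for a sufficiently large absolute constant $C$. For $R\ge1$ and $\|\mathbf X\|,\|\mathbf X'\|\le R$, every layer satisfies

$$\|f(\mathbf X)\|\le WR,\qquad\|f(\mathbf X)-f(\mathbf X')\|\le WR^2\|\mathbf X-\mathbf X'\|,\qquad\|\tilde f(\mathbf X)-f(\mathbf X)\|\le WR\,2^{-U}.$$

The first bound holds because each head outputs a convex combination of its values. For the second, both the size of the values and the Lipschitz constant of the scores are at most $R$ times a fixed polynomial in $B$ and $r$, and softmax is 2-Lipschitz from $\ell_\infty$ to $\ell_1$. The third follows from the $\ell_1$-bound in Lemma 5. In each case, the feed-forward part contributes a further factor polynomial in $B$, $r$ and $m$.

The input has norm at most $2B\le W$. Both the true and the modified computation therefore stay bounded by $R=(2W)^{L+1}$. Their difference $\Delta_\ell$ after $\ell$ layers satisfies

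$$\Delta_0=0,\qquad\Delta_{\ell+1}\le WR^2\Delta_\ell+WR\,2^{-U}.$$

Hence $\Delta_L\le L(WR^2)^L2^{-U}=W^{O(L^2)}2^{-U}$. Each $\psi_{p,v}$ is $W$-Lipschitz, so some $U=O(L^2\log W)$ with $U\ge\log(2n)$ makes its error smaller than $1/2$. ∎
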